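# RRT\* Can Be Almost Surely Suboptimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** RRT\* was designed to remove the main defect of RRT, whose solutions converge almost surely to a suboptimal cost. Solovey et al. (2020) found a gap in its optimality proof. They repaired it by enlarging the connection radius from $\gamma(\log n/n)^{1/d}$ to $\gamma(\log n/n)^{1/(d+1)}$, and asked whether the enlargement is needed. We show that without it the algorithm can fail with probability one.

First, let length be measured in a norm whose unit sphere has a flat piece, such as $\ell_1$ or $\ell_\infty$. For every dimension $d\ge2$ and steering parameter we construct a single robustly feasible problem, with infinitely many obstacles, that has the following property. For every radius $\gamma(\log n/n)^\beta$ with $\gamma\ge1$ and $0<\beta\le 1/d$, the probability of converging to the optimum is one if $\beta\le1/(d+1)$ and zero otherwise.

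Second, consider Euclidean length in the plane and the original radius. In every environment in which the start has clearance, including the empty square, almost surely infinitely many vertices keep a suboptimal cost forever. This second result concerns vertices of the tree, not a prescribed goal.

## I. Introduction

Optimal sampling-based motion planning rests on a contrast drawn by Karaman and Frazzoli [1]. The cost returned by RRT converges almost surely to a suboptimal value (their Theorem 33). RRT\* adds a local rewiring step, and its cost was stated to converge almost surely to the optimum (their Theorem 38). The rewiring radius is of order $(\log n/n)^{1/d}$, so each iteration examines only logarithmically many vertices. A large literature builds on this combination of optimality and efficiency [3].

Solovey, Janson, Schmerling, Frazzoli and Pavone [2] observed that the proof in [1] needs a chain of samples that follows a near-optimal path in the order in which they were drawn, and that it does not supply one. They obtained such a chain with a radius of order $(\log n/n)^{1/(d+1)}$, for which each iteration examines polynomially many vertices. They left open whether the exponent $1/d$ suffices, and noted that practical experience suggests it might.

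*Contribution.* We prove two almost-sure negative results. Both concern RRT\* with uniform samples and exact costs, so that every improvement passes at once to all descendants.

- Theorem 1 treats norms with a flat piece, in any dimension $d\ge2$. It gives one problem on which every radius $\gamma(\log n/n)^\beta$ with $\gamma\ge1$ and $1/(d+1)<\beta\le1/d$ fails in almost every run. For these costs the exponent of [2] is therefore tight, and no increase of $\gamma$ compensates for it. The problem has infinitely many obstacles, and its optimum is an infimum over paths with clearance, as in [2].
- Theorem 2 treats Euclidean length in the plane, with the radius of [1] and any $\gamma>0$. It needs no obstacles. Almost surely, infinitely many vertices never approach their optimal cost, although they see the start along a free segment.

We do not settle the case of Euclidean length with a prescribed goal region.

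Section II gives the definitions. Section III reviews the earlier arguments and develops a bound on how far rewiring can spread. Sections IV and V prove the two theorems, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathcal B_t(x)$ for a Euclidean ball, and $\|\cdot\|$ for the norm that measures cost. The letters $c,C$ denote positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

### A. Motion planning

A problem consists of a free space $\mathcal F\subset[0,1]^d$, a start $s$ in the interior of $\mathcal F$, and an open goal region $G\subset\mathcal F$. The cost of a path is its length in $\|\cdot\|$. Two points *see* each other if the segment between them lies in $\mathcal F$.

**Definition 1** (following [2]). A path from $s$ to $G$ is *robust* if, for some $\delta>0$, its $\delta$-neighborhood lies in $\mathcal F$. The problem is *robustly feasible* if such a path exists. The *robust optimum* $c^*$ is the infimum of the costs of robust paths.

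**Definition 2.** A norm has a *flat piece* if its unit sphere contains a nonempty relatively open subset of a hyperplane.

Examples are the weighted $\ell_1$ norms (total joint travel) and the weighted $\ell_\infty$ norms (travel time under joint speed limits). So is $\max\{|z|,(1+\varepsilon)|z_1|\}$, which is arbitrarily close to the Euclidean norm.

### B. The algorithm

RRT\* [1], [2] grows a tree rooted at $s$, with vertex set $V$. The cost of the current tree path from $s$ to $u$ is $\mathrm{cost}(u)$. Given a steering parameter $\eta>0$ and a radius function $r$, iteration $n$ is as follows.

1. Draw $Y_n$ uniformly from $\mathcal F$, independently of the past, and find its Euclidean nearest vertex. Let $x$ be the point reached by moving from that vertex toward $Y_n$, stopping at $Y_n$ or after distance $\eta$. If the nearest vertex does not see $x$, end the iteration.
2. The *neighbors* of $x$ are the vertices that see $x$ and lie within Euclidean distance $\min\{r(|V|),\eta\}$ of it.
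3. Insert $x$. Its parent minimizes $\mathrm{cost}(u)+\|x-u\|$ over the nearest vertex and the neighbors.
4. Make $x$ the parent of each neighbor $u$ with $\mathrm{cost}(x)+\|u-x\|<\mathrm{cost}(u)$.

Ties are broken by any fixed rule. Let $c_n$ be the least cost of a vertex in $G$ after iteration $n$. Throughout,
$$r(n)=\gamma\rho_n,\qquad \rho_n=\Big(\frac{\log n}{n}\Big)^{\beta},\qquad \ell_n=n\rho_n^{\,d+1}.\tag{1}$$

Two vertices are *linked* if the earlier one was a neighbor of the later one. A vertex counts as its own descendant. Three facts follow directly from the description.

- **(P1)** The cost of a vertex never increases.
- **(P2)** After the iteration that links $x$ and $x'$, we have $\mathrm{cost}(x')\le\mathrm{cost}(x)+\|x-x'\|$, whichever of the two is new.
- **(P3)** Suppose a vertex lies within Euclidean distance $t\le\eta$ of $Y_n$, and $Y_n$ sees every free point within distance $t$. Then $Y_n$ becomes a vertex.

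By (P3), all samples in a small ball around $s$ become vertices. Hence, almost surely, $cn\le|V|\le n$ at the start of every sufficiently late iteration $n$. For a deterministic constant $C_1$, the radius of such an iteration satisfies
$$\gamma\rho_n\le\min\{r(|V|),\eta\}\le C_1\rho_n.\tag{2}$$

## III. Ordered chains and rewiring

### A. Review of previous proofs

Both [1] and [2] bound $c_n$ by applying (P2) along a sequence of samples. As [2] points out, the inequalities can be chained when the whole sequence is increasing in time. The order $n^{-1/(d+1)}$ is also the threshold for time-ordered connectivity of random geometric graphs [4].

The positive half of Theorem 1 is a version of the theorem of [2]. We include a proof because our cost, goal and constant differ from theirs.

**Proposition 1.** *Let $0<\beta\le1/(d+1)$ and $\gamma>0$. For every norm and every robustly feasible problem, $\lim c_n\le c^*$ almost surely.*

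*Proof.* Suppose that $\mathcal B_\delta(y)\subset\mathcal F$ and that a vertex $w$ lies within $\delta/2$ of $y$. Fix a small $\varepsilon>0$ and put $t_n=r(n)/2$. Starting at a sufficiently late iteration, replace $w$ by $Y_n$ whenever $Y_n$ lands within $\varepsilon t_n$ of $w+t_n(y-w)/|y-w|$. Stop when $|w-y|\le\varepsilon$.

By (P3), each such sample becomes a vertex linked to $w$. The move reduces $|w-y|$ by at least $t_n/2$, and raises $\mathrm{cost}(w)+\|w-y\|$ by at most $C\varepsilon t_n$. Its conditional probability is $c(\varepsilon t_n)^d$. Since $\sum t_n^{d+1}=\infty$, the conditional Borel–Cantelli lemma for bounded variables shows that the walk stops almost surely. The total rise is at most $C\varepsilon\delta$.

Apply this successively to finitely many closely spaced points of a robust path, and let $\varepsilon\to0$. ∎

### B. The difficulty in a converse

For $\beta>1/(d+1)$, an ordered chain that starts after iteration $n$ travels a distance $O(\ell_n)$, and $\ell_n\to0$. This does not by itself limit RRT\*. Rewiring a vertex improves its entire subtree, so an improvement can alternate between short ordered steps and long jumps along the tree. The following bookkeeping tracks both kinds of movement.

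Fix a vertex $v\ne s$, a region $\Omega$ and a starting iteration. Declare *clean* the vertices of some subtree rooted at $v$. From then on, apply three rules.

- A new vertex is *dirty* if it lies outside $\Omega$, or if its nearest vertex or one of its neighbors is not clean.
- Every other new vertex is clean.
- When a dirty vertex is inserted, its clean neighbors and all their descendants, in the tree before that iteration, permanently cease to be clean.

For a clean vertex $w$, put $g(w)=\mathrm{cost}(w)-\mathrm{cost}(v)$. Let $\varphi$ be any function with $\varphi(v)=0$ and $|\varphi(x)-\varphi(y)|\le\|x-y\|$.

**Lemma 1.**

*(a) While $v$ is clean, it keeps its parent. Every clean $w$ descends from $v$ through clean vertices, and $g(w)$ does not increase while $w$ is clean.*

*(b) Suppose a later iteration links $x$ and $x'$, and $x'$ is clean after it. Then so is $x$, and $g(x')\le g(x)+\|x-x'\|$.*

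*(c) Let a dirty vertex $x$ have a non-clean neighbor $w$ that was initially clean or was inserted after the start. Let $x'$ be $w$ itself if $w$ is dirty, and otherwise the dirty vertex whose insertion ended the cleanness of $w$. Then*
$$\varphi(x')-\varphi(x)\le e+2R+2R'-\|x-x'\|.\tag{3}$$
*Here $R,R'$ bound the $\|\cdot\|$-distances from $x,x'$ to their neighbors. We take $e=0$ if $x'=w$, and otherwise $e=g(w)-\varphi(w)$, evaluated just before $x'$ was inserted.*

*Proof.* A new clean vertex takes a clean parent and rewires only clean vertices. It cannot rewire $v$, since its cost is at least that of $v$, and it leaves $\mathrm{cost}(v)$ unchanged. A dirty vertex changes no edge on the path from $v$ to a vertex that stays clean, and it can rewire $v$ only by ending its cleanness. With (P1), this proves (a).

In (b), the inserted vertex cannot be dirty. So both vertices are clean, and (P2) applies.

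In (c), the case $x'=w$ is immediate. Otherwise $w$ descended from a clean neighbor $u$ of $x'$, so
$$g(w)\ge g(u)+\|w-u\|\ge\varphi(u)+\|w-u\|.$$
Thus $\varphi(u)-\varphi(w)+\|w-u\|\le e$. Replacing $u$ by $x'$ and $w$ by $x$ adds at most $2R'+2R$. ∎

If $e$ is of the order of the radius, (3) charges every jump for its length. The next lemma bounds sums of such terms. It is a first-moment estimate of the kind used for continuum growth and greedy paths [5], [6].

**Lemma 2.** *Let $1/(d+1)<\beta\le1/d$ and $A>0$. There is a constant $B$ such that almost surely, for all large $N$ and all $N\le n_0<\dots<n_m$,*
$$\sum_{i=1}^m\big(A\rho_{n_{i-1}}-\|Y_{n_i}-Y_{n_{i-1}}\|\big)\le B\ell_N.$$

*Proof.* Call the left side the score, and first consider sequences inside a block $[n,2n)$. For every $y$,
$$\mathbf E\exp(A-\|Y_1-y\|/\rho_n)\le C\rho_n^d.$$
The expected sum of $\exp(\text{score}/\rho_n)$ over these sequences is therefore at most $n(1+C\rho_n^d)^n$. By Markov's inequality, with probability at least $1-n^{-2}$ all their scores are at most
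$$\rho_n(Cn\rho_n^d+3\log n)\le(C+3)\ell_n.$$
Here we used $n\rho_n^d\ge\log n$. By Borel–Cantelli, the bound holds for all large $n$.

Cut a general sequence at $2N,4N,\dots$. A step leaving the block $[n,2n)$ contributes at most $A\rho_n\le A\ell_n$. Finally, $\sum_{k\ge0}\ell_{2^kN}\le C\ell_N$, because $\beta(d+1)>1$. ∎

## IV. Almost-sure failure on a fixed problem

**Theorem 1.** *Fix $d\ge2$, $\eta>0$ and a norm with a flat piece. There is a robustly feasible problem such that, for every $\gamma\ge1$ and every $0<\beta\le1/d$, RRT\* with the radius (1) satisfies*
$$\Pr\Big[\lim_{n\to\infty}c_n=c^*\Big]=\begin{cases}1,&\beta\le\frac1{d+1},\\[2pt]0,&\beta>\frac1{d+1}.\end{cases}$$

The problem consists of a sequence of walls, each pierced by a small passage that we call a trap. Approaching the optimum requires using every trap. A costly side corridor lets the tree get behind the walls without using them.

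With probability bounded below, a trap of suitable shape is first entered from the wrong side, by one long edge to a vertex $v$ (Lemmas 4 and 5). Its chamber then fills with descendants of $v$, and the flat piece lets us determine their costs to within the radius (Lemmas 6 and 7). When a better route finally arrives, Lemmas 1 and 2 prevent it from ever crossing the chamber (Lemma 8). Suitable traps remain untouched at every finite time, which turns a positive probability of failure into probability one.

### A. The problem

Choose $e_1$ in the flat piece. Complete it to a basis with vectors $e_2,\dots,e_d$ parallel to the piece. Take them so short that $\sum_{i\ge2}|e_i|\le|e_1|$, and that $e_1+\sum_{i\ge2}t_ie_i$ lies in the piece whenever all $|t_i|\le1$.

In this section, coordinates $z=(z_1,z_\perp)$ and the norm $\|\cdot\|_\infty$ refer to this basis. The unit ball of $\|\cdot\|$ contains the coordinate cube and is supported by the hyperplanes $z_1=\pm1$. Hence, for some $\nu>0$ and $\kappa\ge1$,
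$$\max\{|z_1|,\nu\|z\|_\infty\}\le\|z\|\le\|z\|_\infty,\qquad \kappa^{-1}\|z\|_\infty\le|z|\le\kappa\|z\|_\infty.\tag{4}$$
In particular, a step with $\|z_\perp\|_\infty\le|z_1|$ costs exactly $|z_1|$. Unless stated otherwise, distances below are measured in $\|\cdot\|_\infty$.

Put $W=1+2/\nu$, $\lambda=2+4/\nu$ and $D=15\kappa^2+2$. Let
$$X=[-2,0]\times[-W,W]^{d-1},\qquad s=(-1,0).$$
The *corridor* is the part of $X$ with $x_2\ge W-1$.

List the integer pairs $(i,H)$ with $i\ge i_0$ and $1\le H\le i^2$ in lexicographic order, and number them $j=2,3,\dots$. For the $j$th pair put $b=2^{-i}$ and $\omega=2^{-H}$. Since $j\le i^3+1$, we can fix $i_0$ so that $(D+H)b\le j^{-2}/10$ for every $j$.

*Wall $j$* is the part of $X$ outside the corridor with $|x_1+1/j|<(D+H)b$, with its *trap* removed. We describe the trap in *local coordinates*, which have origin $(-1/j,0)$ and unit $b$. It is the union of three sets:

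- the *chamber* $\Omega=[-12,12]\times[-1,1]^{d-1}$;
- the *front tube*, where $-(D+H)\le x_1\le-12$ and $\|x_\perp-e_2/2\|_\infty\le\omega$;
- the *rear funnel*, where $12\le x_1\le D+H$ and $\|x_\perp\|_\infty\le f(x_1):=\omega\max\{1,2^{x_1-D}\}$.

Let $\mathcal F$ be $X$ minus the walls, and let $G$ be the part of its interior with $x_2<\lambda x_1$. *Room $j$* lies between walls $j$ and $j+1$, and room 1 contains $s$. The goal region does not meet any trap.

Finally, scale the construction by a factor $\mu$ and translate it into $[0,1]^d$. Choose $\mu$ so small that the Euclidean diameter is less than $\eta$, and
$$12\,\mathrm{vol}(X)\,(56\kappa\mu)^d\le1,\tag{5}$$
where $\mathrm{vol}(X)=2(2W)^{d-1}$. Steering then never moves a sample. We continue to use the unscaled coordinates and costs.

**Definition 3.** A wall is *sealed* if, at every iteration, every tree path that crosses it through its trap contains an edge in the trap along which $x_1$ decreases by at least $12b$.

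**Lemma 3.** *We have $c^*=1$ and $c_n\ge1$. If some wall is sealed, then $\lim c_n>1$.*

*Proof.* A robust path can pass through any finite number of traps using only steps with $\|z_\perp\|_\infty\le z_1$. For large $j$, it can then reach $G$ by a lateral move in room $j$. The total cost is at most $1+(\lambda+1)/j$, so $c^*\le1$.

By (4), a path to $G$ that meets the corridor or ends in room 1 costs at least 2. Consider any other path to $G$, ending in room $j$. Its last visit to a trap is at a point with $x_1\ge-1/j$ and $|x_2|\le1/j$. Its endpoint has $x_2\le-\lambda/(2j)$. Its cost is therefore at least
$$\Big(1-\frac1j\Big)+\frac{\nu(\lambda/2-1)}j=1+\frac1j.$$

If wall $J\le j$ is sealed and the path is a tree path, the backward edge adds $24b$ to the first term, where $b$ belongs to wall $J$. So $c_n\ge1+\min\{1/J,24b\}$ for all $n$. ∎

### B. Proof of Theorem 1

Proposition 1 and Lemma 3 settle the case $\beta\le1/(d+1)$. Fix $\gamma\ge1$ and $1/(d+1)<\beta\le1/d$. We prove the following.

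**Proposition 2.** *There is $p_0>0$ such that, for every $m$ and almost every value of $Y_1,\dots,Y_m$, the conditional probability that some wall is sealed is at least $p_0$.*

Condition on these $m$ samples. We select one trap for each large $i$ and let $i\to\infty$, so we may assume that the trap contains none of them. No constant below depends on $m$ or $i$.

To a trap we associate the time
$$T=\lceil C_0\,b^{-d}\omega^{1-d}\rceil,$$
where $C_0$ is fixed in Lemma 4. As $i\to\infty$, the ratio $\ell_T/b$ tends to infinity for $H=1$ and to zero for $H=i^2$. Increasing $H$ by one changes it by a bounded factor. We may thus select $H$ with
$$A_0\le\ell_T/b\le CA_0,\tag{6}$$
where $A_0$ is fixed in Lemma 6.

Put $K=T\rho_T^d$, which tends to infinity. By (6), $\rho_T/b\asymp K^{-1}$ and $\omega^{d-1}\asymp K^{-d-1}$. Hence
$$\rho_T/b\to0,\qquad \omega=o(\rho_T/b).\tag{7}$$

Put $C_2=\kappa C_1/\mu$. By (2), the neighbors of $Y_n$ lie within $C_2\rho_n$ of it for large $n$. Take $B$ from Lemma 2 with $A=5C_2$. Set $N=\Lambda T$, where the integer constant $\Lambda$ is so large that
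$$B\ell_N<b\tag{8}$$
for all large $i$. This is possible by (6), since $\ell_{\Lambda T}/\ell_T\to\Lambda^{1-\beta(d+1)}$.

From now on, positions and costs are in local coordinates. Let $U$ be the set of trap points with $-D\le x_1\le13$ that lie within $49\omega$ of the axis of the tube or of the funnel. A sample lands in $U$ with probability $\asymp1/T$.

**Definition 4.** $\mathfrak E^1$ is the event that exactly one of $Y_{m+1},\dots,Y_N$ lies in $U$, that its index is in $(T,2T]$, and that it satisfies $|x_1|\le1$ and $\|x_\perp\|_\infty\le\omega$. We call this sample $v$.

$\mathfrak E^2$ is the event that by iteration $T$ the funnel contains a vertex with $13<x_1\le14$.

For large $i$,
$$\Pr[\mathfrak E^1]\ge T\cdot\frac cT\Big(1-\frac CT\Big)^{\Lambda T}\ge2p_0$$
with a constant $p_0>0$. Given $\mathfrak E^1$ and the index and position of $v$, the other samples remain independent. They are uniform on $\mathcal F\setminus U$ through iteration $N$, and uniform on $\mathcal F$ afterward.

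**Lemma 4.** *If $C_0$ is large enough, then $\Pr[\mathfrak E^2\mid\mathfrak E^1]\ge3/4$ for large $i$.*

*Proof.* As in completeness proofs for RRT [7], we list target sets such that, by (P3), a sample in one of them becomes a vertex once the preceding set contains a vertex. All targets avoid $U$. The expected time to traverse the list is at most the sum of their inverse probabilities.

First go from $s$ through the corridor to the point of the axis in the middle of room $j$. In global coordinates this route has bounded length and clearance $cj^{-2}$. It needs $O(j^2)$ cubes, each of probability at least $cj^{-2d}$. These contribute $O(j^{2d+2})=O(b^{-d})$.

Next follow the axis toward the funnel, until the distance to the wall is one local unit. Use cubes whose sizes and spacings are small multiples of that distance. Their inverse probabilities form a geometric series with sum $O(b^{-d})$.

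For the last part, extend $f$ by the value 1 into the room. We claim that a point $y$ on this part of the route, with $y_1>13$ and $\|y_\perp\|_\infty\le f(y_1)/4$, sees every free point $x$ within distance $1/2$. Indeed, $\log_2f$ is 1-Lipschitz and $\|x_\perp\|_\infty\le f(x_1)$. So for $0\le t\le1$ the point $z=(1-t)x+ty$ satisfies
$$\|z_\perp\|_\infty\le(1-t/2)f(x_1)\le2^{-t/2}f(x_1)\le f(z_1).$$
We can therefore use consecutive slices of the set $\{\|y_\perp\|_\infty\le f(y_1)/4\}$, each of a small constant length. They contribute $O(b^{-d}\omega^{1-d})$.

Choose $C_0$ so that the total is at most $T/5$, and apply Markov's inequality. ∎

Let $\mathfrak E^3$ be the event that (2) holds for all $n\ge T$ and that the conclusion of Lemma 2 holds at $N$. Its probability tends to one. This remains true given $\mathfrak E^1$, whose probability is bounded below. On $\mathfrak E^3$, by (7), the radius after iteration $T$ is $o(1)$ in local units.

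**Lemma 5.** *On $\mathfrak E^1\cap\mathfrak E^2\cap\mathfrak E^3$, for large $i$, no edge meets $\Omega$ before $v$ is drawn. The sample $v$ becomes a vertex, and its parent $p$ lies in the funnel with $p_1>13$. If we then declare $v$ alone clean, with region $\Omega$, every vertex in $\Omega$ is clean through iteration $N$.*

*Proof.* Through iteration $N$, the tube and the funnel contain no vertex within distance 1 of $\Omega$. A free segment from an outside vertex into $\Omega$ thus traverses a unit length of a passage of half-width $\omega$. Its slope is at most $2\omega$, so inside $\Omega$ it stays in $U$.

Hence $v$ is the only sample in $\Omega$ that an outside vertex can see during this period. Moreover, no segment between outside vertices crosses $\Omega$, because the two axes are $1/2$ apart. This proves the first assertion.

By $\mathfrak E^2$, some vertex lies within distance 15 of $v$. By (4), the nearest vertex $p$ lies within $15\kappa^2$ of $v$. It is therefore in the straight part $13<x_1<D$ of the funnel, and it sees $v$. Since $v$ has no neighbors, $p$ becomes its parent.

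Every further vertex in $\Omega$ through iteration $N$ has its nearest vertex and its neighbors in $\Omega$. Vertices inserted outside $\Omega$ are too far away to have neighbors in it. The last assertion follows by induction. ∎

We now control the costs in the chamber. Put
$$Z=\{x\in\Omega:|x_1|\le11\},\qquad\varphi(x)=|x_1-v_1|,\qquad h(n)=\frac{\rho_n}{\kappa\mu b}.$$
On $\mathfrak E^3$, the radius of iteration $n\ge T$ covers local distance $h(n)$, because $\gamma\ge1$.

Let $a_0$ be the largest power of two with $6a_0\le h(3T)$, and put $a_k=2^{-k}a_0$. Then $a_0\asymp\rho_T/b\to0$. Let $N_k$ be the last $n$ with $h(n)\ge6a_k$. *Stage 0* is $(2T,N_0]$, and *stage $k$* is $(N_{k-1},N_k]$. Since $3T\le N_0\le CT$, we may assume that $\Lambda$ was chosen with $N\ge N_0$.

Let $\Gamma_k=a_k\mathbb Z^d\cap Z$. For $y\in Z$, let $Q_k(y)$ be the part of $Z$ within $a_k/8$ of $y$.

**Definition 5.** $\mathfrak E^4$ is the event that both of the following hold.

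1. For each $z\in\Gamma_0$, put $M=\lceil\|z-v\|_\infty/(4a_0)\rceil$. Stage 0 contains samples, in increasing order of time, in the cells $Q_0(v+\frac tM(z-v))$ for $t=1,\dots,M$.
2. For each $k\ge1$ and $z\in\Gamma_k$, stage $k$ contains a sample in $Q_k(z)$.

Fix such samples. The one in $Q_k(z)$ is the *stage-$k$ marker* of $z$; for $k=0$ it is the last sample of the chain. Every point of $Z$ is within $a_k$ of a stage-$k$ marker.

**Lemma 6.** *If $A_0$ is large enough, then $\Pr[\mathfrak E^4\mid\mathfrak E^1]\to1$.*

*Proof.* Only boundedly many stages begin before $N$. By (7), $U$ occupies a vanishing fraction of each of their cells. So in every stage $k$, a sample hits a given cell with conditional probability at least
$$\frac{(a_kb/8)^d}{2\,\mathrm{vol}(X)}.$$

For the first condition, wait for the cells one after another. We need $M\le4/a_0$ successes in at least $T$ trials. The mean of the corresponding binomial variable is at least
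$$cT(a_0b)^d\ge\frac{c\,\ell_T}{b\,a_0}\ge\frac8{a_0},$$
provided that $A_0$ is large. By the Chernoff bound, the chain fails with probability at most $e^{-1/a_0}$. There are $O(a_0^{-d})$ chains.

For the second condition, stage $k\ge1$ has at least $N_k/2$ iterations, and $a_k\ge h(N_k)/7$. By (5) and $n\rho_n^d\ge\log n$, a given cell is missed with probability at most $N_k^{-3}$. There are $O(N_k)$ cells, and $\sum_kN_k^{-2}\to0$. ∎

For the next two lemmas, assume that all four events occur and that $i$ is large.

**Lemma 7.** *From the end of stage $k$ to the end of stage $k+1$, every clean vertex $w\in Z$ satisfies*
$$g(w)\le5\ \text{ if }\varphi(w)\le4,\qquad g(w)\le\varphi(w)+2a_k\ \text{ if }\varphi(w)>4.$$

*Proof.* All samples in Definition 5 become vertices, by (P3) and induction.

Each step of an initial chain differs from $(z-v)/M$ by at most $a_0/4$. Consecutive vertices are therefore linked, and they are clean by Lemma 5. So the stage-0 marker $x$ of $z$ satisfies
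$$g(x)\le\tfrac{17}{16}\|z-v\|_\infty+a_0.\tag{9}$$
If $\varphi(z)\ge3$, the axial component of $(z-v)/M$ is at least $2a_0$, and at least twice the lateral component. By (4), each step then costs exactly its axial progress, and $g(x)=\varphi(x)$.

This equality passes to later stages. Put $t_k=3+5(a_1+\dots+a_k)$. We claim that if $z\in\Gamma_k$ and $\varphi(z)\ge t_k$, then its marker $x$ satisfies $g(x)=\varphi(x)$ for as long as it is clean.

For the induction step, move $z$ by $4a_k$ along the axis toward $v$, and choose $z'\in\Gamma_{k-1}$ within $a_k$ of the result. Then $\varphi(z')\ge t_{k-1}$. Let $x'$ be its marker. The vector $x-x'$ differs from an axial vector of length $4a_k$ by less than $2a_k$. So $x$ and $x'$ are linked, and $\|x-x'\|=\varphi(x)-\varphi(x')$. If $x$ is clean, Lemma 1(b) shows that $x'$ is clean at that moment and gives $g(x)\le\varphi(x)$. The reverse inequality always holds, and the claim follows.

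Now let $w$ be as in the statement. The stage-$k$ marker $x$ of its closest grid point lies within $a_k=2a_{k+1}$ of $w$, so the two are linked. By Lemma 1, $x$ was clean when the link was made, and $g(w)\le g(x)+a_k$ with $g(x)$ evaluated at that time. If $\varphi(w)>4$, the claim applies to $x$ and gives the second bound.

In general, we can continue from $x$ to nearby markers of stages $k-1,\dots,0$. This reaches a stage-0 marker within $2a_0$ of $w$, at total cost at most $2a_0$. If $\varphi(w)\le4$, then $\|w-v\|_\infty\le4$, and (9) gives $g(w)\le17/4+O(a_0)\le5$. ∎

**Lemma 8.** *The wall is sealed.*

*Proof.* We first show that no dirty vertex in $\Omega$ has $\varphi\le7$. Suppose otherwise, and let $x^*$ be the first one.

Consider a dirty vertex $x\in\Omega$ with $\varphi(x)\le8$, inserted no later than $x^*$. By Lemma 5, it was inserted after iteration $N$. A marker of the preceding stage lies within its radius, so its nearest vertex is a neighbor. Hence $x$ has a non-clean neighbor $w$, which lies in $Z$. Take $x'$ from Lemma 1(c). It was inserted before $x$, at an iteration $n>N$, say in stage $k+1$.

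If $x'\ne w$, then $w$ descended from a clean neighbor $u$ of $x'$. We have $\varphi(x')>7$, either by the choice of $x^*$ or because $x'$ lies just beyond an end of the chamber. So $g(w)\ge\varphi(u)\ge6$. By Lemma 7, $\varphi(w)>4$ and $e\le2a_k\le h(n)$.

In both cases, (3) gives
$$\varphi(x')-\varphi(x)\le5C_2\rho_n/b-\|x-x'\|.$$
Start at $x^*$ and repeat this step backward in time, until a vertex with $\varphi>8$ is reached. Summing, and using Lemma 2, we get $1<B\ell_N/b$. This contradicts (8).

Consequently every vertex in $P=\{x\in\Omega:\varphi(x)\le4\}$ is clean when inserted. It stays clean, because ceasing to be clean would require $g\ge6$, as above, while Lemma 7 gives $g\le5$. So the tree path to every vertex in $P$ always contains the edge from $p$ to $v$. Along this edge, $x_1$ decreases by at least 12 local units.

It remains to exclude an edge that jumps over $P$. Suppose an edge with no endpoint in $P$ meets the cross-section $\{x\in\Omega:x_1=v_1\}$ at a point $o$. By Lemma 5, it was created after $v$. It is longer than the radius, so it joined a new vertex $x$ to its nearest vertex $y$. By our choice of basis,
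$$|o-v|\le\tfrac32|e_1|,\qquad |o-y|\ge4|e_1|-2|e_1|.$$
Hence $|x-v|<|x-o|+|o-y|=|x-y|$, a contradiction. ∎

The four events hold together with probability at least $2p_0(3/4-o(1))\ge p_0$. This proves Proposition 2.

Let $S$ be the event that $c_n\to c^*$. By Proposition 2 and Lemma 3, for every $m$,
$$\Pr[S\mid Y_1,\dots,Y_m]\le1-p_0\quad\text{almost surely.}$$
By Lévy's martingale convergence theorem, the left side tends almost surely to the indicator of $S$. So $\Pr[S]=0$, and Theorem 1 is proved. ∎

**Remark 1.** Lemma 25 of [1] states that convergence to the optimum has probability zero or one, which would make a single trap sufficient. That statement fails here.

Keep only one selected wall $j$, with $i$ large, and in global coordinates take the goal $x_1>-1/(j+1)$. The proof above is unchanged, so RRT\* fails with positive probability.

It also succeeds with positive probability. Call a vertex *exact* if its cost is $x_1+1$. Let $Q_k^\pm$ be the cubes of half-side $2^{-k-3}$ centered at $(-\frac1{j+1}\pm2^{-k},0)$. Consider the iterations in which $\gamma\rho_n/(\kappa\mu)\in[2^{2-k},2^{3-k})$. For large $k$, they hit both cubes except with probability $Ce^{-ck}$. By (4) and (P2), these samples are exact if $Q_{k-1}^-$ already contains an exact vertex. For a large $k_0$, a chain of $O(2^{k_0})$ suitably placed initial samples provides one in $Q_{k_0}^-$, and such a chain has positive probability. The exact vertices in the cubes $Q_k^+$ then have costs tending to the optimum.

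## V. Euclidean length in the plane

In this section $d=2$, $\|\cdot\|=|\cdot|$ and $\beta=1/2$.

**Theorem 2.** *Let $s$ lie in the interior of $\mathcal F\subset[0,1]^2$, and let $\gamma,\eta>0$. Run RRT\* with Euclidean cost and $r(n)=\gamma(\log n/n)^{1/2}$. Almost surely, there are infinitely many vertices $v$ that see $s$ and whose cost remains forever at a value strictly greater than $|v-s|$.*

There is now no trap to shelter $v$ while its subtree grows. Instead we choose $v$ at the end of an unusually straight path of two edges. For a while, no other path to its vicinity is good enough to compete (Lemma 10). After that, dirty vertices may approach $v$, but the radius shrinks too quickly for them to reach it (Lemma 11).

### A. Proof of Theorem 2

A vertex moved by steering is at distance at least $\eta$ from all earlier vertices. Together with (P3), this shows that in a small free disc $\Omega$ around $s$, the vertices other than $s$ are exactly the samples.

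Let *stage $l$* consist of the iterations with $2^{-l}\le r(n)<2^{1-l}$. For large $l$, both its length and its last index are $\asymp l4^l$. By (2), its radii lie in $[2^{-l},C_32^{-l}]$ for a constant $C_3\ge3$.

Apply Lemma 2 with $A=(1+4C_3)\gamma$. There is a constant $L\ge1$ such that, for large $l$, every sequence within stage $l$ has score at most $q_l/10$, where
$$q_l=Ll2^{-l}.$$

We let $k\to\infty$, and put
$$u=2^{-k},\qquad\alpha=k^{-3/2},\qquad\Delta=\alpha^2u,\qquad k_1=k+\lceil5\log_2k\rceil.$$
Then $q_{k_1}=o(\Delta)$. Let $N$ be the last iteration of stage $k_1$.

With probability tending to one, the bounds on radii and scores hold in all stages $l\ge k$. With probability tending to one, also, for $k\le l\le k_1$ every point of $\mathcal B_{3u}(s)$ lies within $2^{-l-1}$ of a stage-$l$ sample. Indeed, this requires hitting $k^{O(1)}$ small squares, each of which is missed with probability at most $e^{-ck}$. Call the intersection of these events $\mathfrak G_k$.

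Fix an integer $k_*$ with $C_32^{-k_*}<1/2$.

**Definition 6.** A *candidate* is a pair of samples, $p$ from stage $k$ and $v$ from stage $k+k_*$, such that
$$\tfrac12u\le|p-s|\le u,\qquad\tfrac12u\le2^{k_*}|v-p|\le u,$$
and the angle between $p-s$ and $v-p$ lies in $(0,\alpha)$.

On $\mathfrak G_k$, the vertex $p$ has cost $|p-s|$ forever and is linked to $v$. The start is neither a neighbor of $v$ nor its nearest vertex, so $sv$ is never an edge. Put $c_v=|p-s|+|v-p|$. Then
$$\mathrm{cost}(v)\le c_v,\qquad|v-s|<c_v\le|v-s|+\Delta.\tag{10}$$

The number of candidates has mean $\asymp k^2\alpha=k^{1/2}$. Pairs of candidates that share a sample contribute $O(k(k\alpha)^2)=O(1)$ to its variance, and pairs with disjoint indices are independent. By Chebyshev's inequality, the number of candidates is at least half its mean with probability tending to one.

In the next two lemmas, we condition on two specified samples forming a candidate, and on their positions. The terms $o(1)$ are uniform in these choices.

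**Lemma 9.** *Outside an event of conditional probability $o(1)$, the following holds on $\mathfrak G_k$ for every $l\ge k_1$. From the end of stage $l-1$ to the end of stage $l$, every point of $\mathcal B_{2q_l}(v)$ is within $2^{-l}$ of a vertex, and every vertex $w$ in this disc satisfies*
$$\mathrm{cost}(w)\le c_v+|w-v|+2^{-l}.\tag{11}$$

*Proof.* Put $h_i=2^{-i-4}$ and $\theta=(11Ll)^{-1/2}$. For each $i<l$ with $h_i\le q_l$, require a stage-$i$ sample in every rectangle with sides $h_i/2$ and $2\theta h_i$ inside $\mathcal B_{3q_l}(v)$. These stages satisfy $i=l-O(\log l)$ and come after the insertion of $v$.

By discretizing positions and directions, it suffices to hit $l^{O(1)}$ rectangles with half these side lengths. Each is missed with probability at most $e^{-cl\theta}\le e^{-c\sqrt l}$. The sum of the failure probabilities over $l\ge k_1$ is $o(1)$.

Let $w\in\mathcal B_{2q_l}(v)$. If $|w-v|\le2^{-l}$, both assertions follow by using $v$ and (P2). Otherwise, let $i_1$ be the least $i$ with $2h_i\le|w-v|$. For $i_1\le i<l$, choose a stage-$i$ sample $x_i$ within $\theta h_i$ of the segment $vw$, whose projection onto it is at distance between $h_i$ and $\frac32h_i$ from $w$.

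The step to $x_i$ in the sequence $v,x_{i_1},\dots,x_{l-1},w$ has length at most $5h_i\le2^{-i}$. The last step has length at most $2^{-l}$. So if $w$ is a vertex, consecutive points are linked, and (P2) applies in order.

A step with forward component $a$ and lateral component $t$ has length at most $a+t^2/(2a)$. The excess is thus at most $\theta^2h_{i_1}$ for the first step, $9\theta^2h_i$ for each later step to $x_i$, and $\theta^2h_{l-1}$ for the last. The total is at most
$$11\theta^2h_{i_1}\le11\theta^2q_l=2^{-l}.\qquad∎$$

**Lemma 10.** *Outside a further event of conditional probability $o(1)$, the following holds on $\mathfrak G_k$. After iteration $N$, the parent of $v$ is $p$, and every vertex in $\mathcal B_{2q_{k_1}}(v)$ descends from $v$.*

*Proof.* By (10) and (11), the tree path to such a vertex has length at most $|v-s|+3\Delta\le3u$, and it ends within $\Delta$ of $v$. It suffices to show that the path uses the edge $pv$.

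Suppose it does not. Its edges other than $sp$ then have total length at least $|v-s|-\Delta-|p-s|\ge cu$. Each of them has an endpoint outside $\{s,p,v\}$.

Assign each of these edges to the largest $l\in[k,k_1]$ such that its length is at most $C_32^{-l}$. Both endpoints of an edge of class $l$ exist by the end of stage $l$. For $l=k_1$ this is clear. For $l<k_1$, on $\mathfrak G_k$, a later sample has its nearest vertex within its radius, so it creates only edges of length at most $C_32^{-l-1}$.

There are $J=O(\log k)$ classes, and one of them has total length at least $cu/J$. For that class $l$, the path contains at least
$$m=\lceil cu2^l/J\rceil$$
distinct samples other than $p,v$, all drawn by the end of stage $l$. List $m$ of them in path order. Let $z_1,\dots,z_m$ be the successive displacements, starting from $s$, and let $\xi$ be the unit vector from $s$ toward $v$. By the triangle inequality,
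$$\sum|z_i|\le3u,\qquad\sum(|z_i|-z_i\cdot\xi)\le4\Delta.\tag{12}$$

We count such tuples by a first moment, as in entropy-controlled last-passage percolation [8]. In polar coordinates,
$$\int_{\mathbb R^2}\exp\Big(-\frac{m|z|}u-\frac{m(|z|-z\cdot\xi)}\Delta\Big)dz=\frac{u^2}{m^2}\int_{-\pi}^{\pi}\frac{d\psi}{\big(1+\alpha^{-2}(1-\cos\psi)\big)^2}\le\frac{C\alpha u^2}{m^2}.$$
Under (12), the product of the $m$ integrands is at least $e^{-7m}$. There are at most $Ck4^l$ available samples. The expected number of tuples is therefore at most
$$\Big(\frac{Ck4^l\alpha u^2}{m^2}\Big)^m\le\big(Ck^{-1/2}J^2\big)^m.$$
The sum over the $J$ classes is $o(1)$. ∎

**Lemma 11.** *For large $k$, if $\mathfrak G_k$ and the conclusions of Lemmas 9 and 10 hold, then $\mathrm{cost}(v)=c_v$ forever.*

*Proof.* After iteration $N$, declare the entire subtree of $v$ clean, and put $\varphi(x)=|x-v|$. While $v$ is clean, its parent is $p$ and its cost is $c_v$. So in stage $l$, (11) gives $g(w)-\varphi(w)\le2^{-l}$ for every clean $w$ with $\varphi(w)\le2q_l$.

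We claim that every dirty vertex of every stage $l>k_1$ has $\varphi>q_l$. Suppose that $x^*$, inserted in stage $l$, is the first counterexample.

Consider a dirty vertex $x$ of stage $l$, inserted no later than $x^*$, with $\varphi(x)\le\frac65q_l$. By Lemma 9, its nearest vertex is a neighbor. So it has a non-clean neighbor $w$, and $\varphi(w)\le2q_l$. By Lemma 10, $w$ was initially clean or was inserted after $N$. Lemma 1(c) gives an earlier dirty vertex $x'$, of a stage $l'$ with $k_1<l'\le l$, such that
$$\varphi(x')-\varphi(x)\le(1+4C_3)2^{-l'}-|x-x'|.$$

If $l'<l$, then $q_{l'}\ge\frac32q_l$ and $2^{-l'}=o(q_{l'})$. This would give $\varphi(x')\le q_{l'}$, contrary to the choice of $x^*$. Hence $l'=l$.

Repeat this step backward from $x^*$ until $\varphi$ exceeds $\frac65q_l$. The result is a sequence of samples within stage $l$ whose score exceeds $q_l/5$. This contradicts $\mathfrak G_k$ and proves the claim.

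Since $q_l>C_32^{-l}$, the vertex $v$ is never a neighbor of a dirty vertex. It stays clean, and its cost is $c_v$ from iteration $N$ on. By (10) and (P1), it had the same cost before. ∎

The expected number of candidates for which an exceptional event of Lemma 9 or 10 occurs is $o(k^{1/2})$. By Markov's inequality, with probability tending to one, $\mathfrak G_k$ holds and some candidate avoids both events. By Lemma 11 and (10), stage $k+k_*$ then contains a vertex with the required property.

Events whose probabilities tend to one almost surely occur infinitely often. This proves Theorem 2. ∎

## VI. Conclusion

The gap identified in [2] reflects a real limitation of RRT\*. For norms with a flat piece, the probability of converging to the optimum on one fixed problem drops from one to zero as the exponent passes $1/(d+1)$. For Euclidean length in the plane and the original radius, the tree almost surely contains permanently suboptimal vertices, even without obstacles.

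Both proofs need the costs of clean vertices to be known to within the connection radius. A flat piece provides this on a region of fixed size. In the Euclidean plane we obtain it only on a disc that shrinks to one vertex. Whether Euclidean RRT\* with the original radius almost surely misses the optimum to a prescribed goal region is not decided by these arguments.
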